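# The Price of Covariate-Dependent Noise in Monotone Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-index model $y=f(\langle\theta^*,\mathbf x\rangle+\epsilon)$ with Gaussian measurements and an unknown strictly increasing transfer $f$. For noise independent of $\mathbf x$, Chen and Banerjee estimate a structured $\theta^*$ at the rate $w/\sqrt n$, where $w$ is a Gaussian width. We determine how far this guarantee extends to noise that depends on $\mathbf x$ and has conditional median zero. Suppose that the conditional noise density is bounded above and below near zero and is $\gamma$-Hölder there, with $0\le\gamma\le1$. We prove that, up to logarithmic factors, every estimator incurs a worst-case error of order $n^{-(1+\gamma)^2/(3+2\gamma)}$. This holds already on the unit circle, with noise that is nearly standard normal at every $\mathbf x$. A rank-based estimator, which is not computationally efficient, attains $w/\sqrt n$ plus this term, with a logarithmic loss in the second term only. Root-$n$ estimation is therefore possible for $\gamma>(\sqrt3-1)/2$ and impossible for $\gamma<(\sqrt3-1)/2$.

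## 1. Introduction

Consider $n$ independent observations from the model
$$y=f(\langle\theta^*,\mathbf x\rangle+\epsilon),\qquad \mathbf x\sim N(\mathbf 0,\mathbf I_p),\qquad \theta^*\in\mathcal K\subseteq\mathbb S^{p-1},\tag{1}$$
where $f$ is strictly increasing and $\mathcal K$ encodes a structure such as sparsity. Chen & Banerjee (2017) estimate $\theta^*$ through $U$-statistics, without knowing $f$ and without moment conditions on $\epsilon$. They assume that the law of $y$ depends on $\mathbf x$ only through $\langle\theta^*,\mathbf x\rangle$, a condition they regard as minimal. It does, however, exclude general heteroskedasticity. The customary substitute is that $\epsilon$ has median zero given $\mathbf x$. This leads to three settings.

- **Independent noise, unknown transfer.** Chen and Banerjee obtain the error $O(w/(\beta'\sqrt n))$, where $\beta'>0$ depends on the noise law.
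- **Dependent noise, known transfer.** This is linear median regression. The rate is again $w/\sqrt n$ if the conditional noise density is bounded above and below near zero (see Section 3.1).
- **Dependent noise, unknown transfer.** This is the subject of the present paper.

Neither of the first two settings requires a smooth noise density. We show that the third does, and we find how much smoothness it requires.

Rank estimators for (1) go back to Han (1987) and Sherman (1993), and were studied in growing dimension by Fan et al. (2020). Like the estimators of Plan et al. (2017), they rest on the single-index form of the whole conditional law. Under a quantile restriction alone, root-$n$ estimators were given by Chaudhuri et al. (1997), Khan (2001), Kong & Xia (2012) and Ma & He (2016). These results concern fixed dimension and impose smoothness on the conditional quantile function and the noise density.

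Slower minimax rates are known for *binary* responses under a median restriction (Horowitz, 1993; Mukherjee et al., 2021), where root-$n$ estimation needs further assumptions (Liu et al., 2026). There the loss comes from observing a single threshold, and it occurs although the transfer is known. Failures of root-$n$ estimation caused by rough nuisance functions are also known in other semiparametric models (Ritov & Bickel, 1990; Robins et al., 2009). We know of no earlier lower bound beyond the parametric one for the model studied here.

Our main result is a lower bound with exponent
$$\tau(\gamma)=\frac{(1+\gamma)^2}{3+2\gamma},$$
where $\gamma\in[0,1]$ is the Hölder exponent of the conditional noise density near zero. A matching upper bound shows that this exponent is exact whenever it is below $1/2$. Since $\tau(0)=1/3$, densities that are merely bounded above and below give a cube-root problem. For $\gamma>(\sqrt3-1)/2$, the upper bound extends the Gaussian width rate to covariate-dependent noise, with no smoothness of $f$ and no regularity of the noise law in $\mathbf x$.

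The exponent has a simple origin. On the scale of ranks, $f$ inherits smoothness $1+\gamma$ from the noise, so it can be located to accuracy $h=n^{-(1+\gamma)/(3+2\gamma)}$. Within a window of width $h$, the noise distribution function can bend by $h^{1+\gamma}$. That is enough to hide a change of the same size in $\theta^*$.

The lower bound uses priors with matching moments, as in Lepski et al. (1999) and Cai & Low (2011). Its main new step is an interpolation that conceals both the shift of the median and the direction along which the random transfer varies. The upper bound uses the testing method of Le Cam (1973) and Birgé (1983). Its second-order kernel is a pairwise form of the density-weighted correction used in partially linear quantile regression (Lee, 2003).

Section 2 states the results. Section 3 constructs the estimator, Section 4 proves the lower bound, and Section 5 concludes.

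## 2. Recovery under a Median Restriction

### 2.1. Assumptions and Preliminaries

Write $F_{\mathbf x}(e)=\mathbb P(\epsilon\le e\mid\mathbf x)$ and $\alpha=1+\gamma$, so that $\tau=\alpha^2/(2\alpha+1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

For $\gamma\in[0,1]$ and $L\ge5$, the class $\mathcal N(\gamma,L)$ consists of the noise laws for which every $F_{\mathbf x}$ has a density on $[-1,1]$ and
$$F_{\mathbf x}(0)=\tfrac12,\qquad L^{-1}\le F'_{\mathbf x}(e)\le L,\qquad |F'_{\mathbf x}(e)-F'_{\mathbf x}(e')|\le L|e-e'|^\gamma\quad(e,e'\in[-1,1]).$$
The last condition is void when $\gamma=0$. The tails are arbitrary, and the dependence on $\mathbf x$ need only be measurable.

For $g:\mathbb R\to\mathbb R$, put
$$\|g\|_\gamma=\sup|g|+\sup_{e\ne e'}\frac{|g(e)-g(e')|}{|e-e'|^\gamma}.$$
The Gaussian width of a set is $w(\mathcal A)=\mathbb E\sup_{\mathbf a\in\mathcal A}\langle\mathbf g,\mathbf a\rangle$, with $\mathbf g$ standard normal. We apply it to the set of error directions
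$$\mathcal A_{\mathcal K}(\theta^*)=\{(\theta-\theta^*)/\|\theta-\theta^*\|_2:\ \theta\in\mathcal K,\ \theta\ne\theta^*\}.$$

For model (1), Chen and Banerjee use the kernel $\mathbf h=\operatorname{sign}(y-y')(\mathbf x-\mathbf x')$. Once the noise depends on $\mathbf x$, this kernel can point in the wrong direction.

**Claim 1** *Let $\theta^*=(1,0)$. Given $\mathbf x$, let $\epsilon\sim N(0,\sigma^2)$, where $\sigma=1$ if $x_1x_2>0$ and $\sigma=2$ otherwise. Then $\mathbb E\mathbf h$ is not parallel to $\theta^*$.*

*Proof:* Put $g_\sigma(u)=\sum_{\sigma'\in\{1,2\}}\big[\Phi(u/\sqrt{1+\sigma^2+\sigma'^2})-\frac12\big]$. Since $\sigma$ is independent of $x_1$, we have $\mathbb E[\operatorname{sign}(y-y')\mid\mathbf x]=\operatorname{sign}(x_1)g_\sigma(|x_1|)$. The second coordinate of $\mathbb E\mathbf h$ is therefore $\mathbb E|x_2|\cdot\mathbb E[g_1(|x_1|)-g_2(|x_1|)]>0$. ∎

### 2.2. Lower Bound

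The next theorem applies to every estimator.

**Theorem 1** *There are absolute constants $C,n_0$ with the following property. Let $\gamma\in[0,1]$, $p\ge2$ and $n\ge n_0$, and let $\theta_0,\theta_1$ be unit vectors with*
$$\|\theta_0-\theta_1\|_2\le n^{-\tau(\gamma)}(\log n)^{-32}.$$
*Then there are priors $\Pi_0,\Pi_1$ on the transfer and the noise law such that:*

1. *Under both priors, $f$ is smooth and $\|f'-1\|_\gamma\le C/\log n$. For every $\mathbf x$, we have $F_{\mathbf x}(0)=\frac12$ and $\|F'_{\mathbf x}-\phi\|_\gamma\le C/\log n$. The noise law belongs to $\mathcal N(\gamma,5)$ and depends on $\mathbf x$ only through $(\langle\theta_0,\mathbf x\rangle,\langle\theta_1,\mathbf x\rangle)$.*
2. *If $P_i$ is the law of $n$ observations from (1) with $\theta^*=\theta_i$, averaged over $\Pi_i$, then $\mathrm{TV}(P_0,P_1)\le C/\log n$.*

*In particular, every estimator has error at least $\|\theta_0-\theta_1\|_2/2$ with probability at least $\frac12-C/\log n$ in one of these models.*

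**Remark:** Chen and Banerjee allow the law of $y$ to depend on one linear functional of $\mathbf x$. For $\gamma<(\sqrt3-1)/2$, Theorem 1 shows that a second functional already rules out their rate. This is so even when the model is uniformly close to Gaussian linear regression.

### 2.3. Matching Upper Bound

**Theorem 2** *Given $\mathcal K$, $\gamma\in[0,1]$, $L\ge5$ and $\bar w\ge1$, there is an estimator $\hat\theta$ that uses the responses only through their ranks and has the following property. Suppose that (1) holds with noise in $\mathcal N(\gamma,L)$ and that $w(\mathcal A_{\mathcal K}(\theta^*))\le\bar w$. Then, with probability at least $1-3e^{-\bar w^2}-C/n$,*
$$\|\hat\theta-\theta^*\|_2\le C\left(\frac{\bar w}{\sqrt n}+\Big(\frac{\log n}{n}\Big)^{\tau(\gamma)}\right),\tag{2}$$
*where $C$ depends only on $\gamma$ and $L$.*

**Remark:** The second term involves neither $p$ nor $\mathcal K$. The equation $\tau(\gamma)=1/2$ has the root
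$$\gamma_*=\frac{\sqrt3-1}{2}\approx0.366.$$
For $\gamma>\gamma_*$, the bound (2) is $O(\bar w/\sqrt n)$. For $\gamma<\gamma_*$, Theorem 1 excludes root-$n$ estimation on $\mathbb S^1$.

### 2.4. Application to Sparse Recovery

Let $\mathcal K$ be the set of $s$-sparse unit vectors, with $2\le s\le p/2$. Let $\delta^*$ be the infimum of those $\delta$ for which some estimator has error below $\delta$ with probability at least $3/4$, uniformly over $\theta^*\in\mathcal K$, $f$ and $\mathcal N(\gamma,L)$.

**Corollary 1** *There are $c,C>0$, depending only on $\gamma$ and $L$, such that for $n\ge Cs\log(ep/s)$,*
$$c\left(\sqrt{\frac{s\log(ep/s)}n}+\frac{n^{-\tau}}{(\log n)^{32}}\right)\le\delta^*\le C\left(\sqrt{\frac{s\log(ep/s)}n}+\Big(\frac{\log n}n\Big)^{\tau}\right).$$

*Proof:* Error directions are $2s$-sparse, so Theorem 2 applies with $\bar w^2=Cs\log(ep/s)$. Since $\mathcal K$ contains a unit circle, Theorem 1 gives the second lower term. The first is the standard lower bound for the Gaussian linear submodel (see Raskutti et al., 2011). To stay on the sphere, apply Fano's inequality to vectors $(\sqrt{1-\delta^2},\delta\mathbf u)$, with $\mathbf u$ in a packing of the $(s-1)$-sparse unit vectors. Two such vectors suffice when $s\log(ep/s)$ is bounded. ∎

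## 3. An Estimator for Covariate-Dependent Noise

In this section constants may depend on $\gamma$ and $L$. Every step uses the responses only through comparisons among them, so the analysis may assume that **$f$ is the identity**.

Put $G_{\mathbf x}=F_{\mathbf x}-\frac12$ and $\lambda(\mathbf x)=F'_{\mathbf x}(0)$. The definition of $\mathcal N(\gamma,L)$ and the monotonicity of $F_{\mathbf x}$ give
$$G_{\mathbf x}(e)\ge u/L-L\varrho\quad\text{and}\quad G_{\mathbf x}(-e)\le-u/L+L\varrho\qquad(0\le u\le1,\ \varrho\ge0,\ e\ge u-\varrho),\tag{3}$$
$$|G_{\mathbf x}(e)|\le L|e|,\qquad|G_{\mathbf x}(e)-\lambda(\mathbf x)e|\le L|e|^\alpha\qquad(e\in\mathbb R),\tag{4}$$
$$|F_{\mathbf x}(e')-F_{\mathbf x}(e)|\le L|e'-e|\qquad(|e|\le\tfrac12,\ e'\in\mathbb R).\tag{5}$$

### 3.1. From Tests to Estimators

Fix a sufficiently small constant $\kappa=\kappa(L)\le1/4$. For unit vectors $\theta_+,\theta_-$, let $b=\|\theta_+-\theta_-\|_2/2$ be their half-distance. Call a test between them *reliable* if, whenever $\theta^*$ lies within $\kappa b$ of one of them, it selects that one with probability at least $1-2e^{-cnb^2}$.

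**Lemma 1** *Let $\theta^*\in\mathcal K'\subseteq\mathcal K$ and $w(\mathcal A_{\mathcal K}(\theta^*))\le\bar w$, where $\bar w\ge1$. Suppose that every pair in $\mathcal K'$ with $b\ge b_0$ has a reliable test. Then some estimator in $\mathcal K'$ has error at most $C(b_0+\bar w/\sqrt n)$ with probability at least $1-e^{-\bar w^2}$.*

*Proof:* Let $\eta=b_0+C_1\bar w/\sqrt n$, and take a maximal $\eta$-separated subset of $\mathcal K'$. Test all its pairs with $b\ge\eta/\kappa$. Return a point that loses no test, or an arbitrary point if there is none.

Let $\theta^\circ$ be a net point within $\eta$ of $\theta^*$. If $\theta^\circ$ wins all its tests, the error is at most $\eta+2\eta/\kappa$. Put $b_j=2^j\eta/\kappa$ for $j\ge0$. The opponents of $\theta^\circ$ with $b\in[b_j,2b_j)$ lie within $5b_j$ of $\theta^*$. Since $w(\mathcal A_{\mathcal K}(\theta^*)\cup\{0\})\le2\bar w$, Sudakov's inequality bounds the logarithm of their number by
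$$Cb_j^2\bar w^2/\eta^2\le Cnb_j^2/C_1^2.$$
For large $C_1$, the probability that $\theta^\circ$ loses a test is thus at most $\sum_j2e^{-cnb_j^2/2}\le e^{-\bar w^2}$. ∎

For a given pair, define the independent Gaussian variables
$$z=\tfrac12\langle\theta_++\theta_-,\mathbf x\rangle,\qquad v=\tfrac1{2b}\langle\theta_+-\theta_-,\mathbf x\rangle.$$
Our tests are symmetric in the two candidates, so we analyze only the case $\|\theta^*-\theta_+\|_2\le\kappa b$. Then
$$\langle\theta^*,\mathbf x\rangle=z+bv+\rho,\qquad\rho=\langle\theta^*-\theta_+,\mathbf x\rangle,\qquad\mathbb E|\rho|\le\kappa b.$$
Divide $[-\frac18,\frac18]$ into $J=\lceil1/(4\kappa b)\rceil$ equal intervals $I_j$ with midpoints $z_j$. Define the cells
$$A_j=\{z\in I_j,\ 1\le v\le2\},\qquad B_j=\{z\in I_j,\ 1\le-v\le2\}.$$
They have a common probability $\pi_j$, and $\sum_j\pi_j\ge c_0$ for an absolute constant $c_0>0$.

**Remark:** If $f$ were known, we could average $\operatorname{sign}(v)\mathbb 1\{1\le|v|\le2\}(\frac12-\mathbb 1\{y\le f(z)\})$. By (3), its mean is at least $cb$. Hoeffding's inequality and Lemma 1 then give the rate $\bar w/\sqrt n$, even for $\gamma=0$.

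### 3.2. A Preliminary Test

**Lemma 2** *Every pair with $b\ge Cn^{-1/3}$ has a reliable test.*

*Proof:* For a cell $A$, let $\hat G(A,t)=\frac1n\sum_i\mathbb 1\{\mathbf x_i\in A\}(\mathbb 1\{y_i\le t\}-\frac12)$, and let $G(A,t)$ be its mean. Put
$$D_+=\sum_j\sup_t\min\{-\hat G(A_j,t),\ \hat G(B_j,t)\}.$$
Define $D_-$ by exchanging $A_j$ and $B_j$, and select the candidate with the larger statistic.

Let $g_j=\pi_jb/L-L\,\mathbb E[\mathbb 1_{A_j\cup B_j}(\kappa b+|\rho|)]$. By (3), $G(B_j,t)\ge g_j$ for $t\ge z_j$, and $G(A_j,t)\le-g_j$ for $t\le z_j$. For small $\kappa$,
$$\sum_jg_j\ge c_0b/L-2L\kappa b\ge c_1b.$$
Hence $D_+\ge c_1b-Z$ and $D_-\le-c_1b+Z$, where $Z$ is the sum over all cells $A$ of $\sup_t|\hat G(A,t)-G(A,t)|$.

The maximal inequality for VC classes with envelope $\mathbb 1_A$ bounds the mean of each summand by $C\sqrt{\mathbb P(A)/n}$ (van der Vaart & Wellner, 1996, Theorem 2.14.1). Thus $\mathbb EZ\le C\sqrt{J/n}\le c_1b/2$. Changing one observation changes $Z$ by at most $1/n$, so McDiarmid's inequality gives $\mathbb P(Z\ge c_1b)\le e^{-cnb^2}$. ∎

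### 3.3. Locating the Transfer

**Lemma 3** *There are constants $C_2$ and $r_0>0$ with the following property. Suppose that we are given a unit vector $\tilde\theta$ and a radius $r$ with*
$$\|\tilde\theta-\theta^*\|_2\le r,\qquad C_2(\log n/n)^{\alpha/(2\alpha+1)}\le r\le r_0.$$
*From $n$ fresh observations one can select responses $t^-(u),t^+(u)$, for all $u\in r\mathbb Z\cap[-\frac18,\frac18]$, such that with probability at least $1-C/n$, for all these $u$,*
$$u-Cr\le t^-(u)\le u,\qquad u+r\le t^+(u)\le u+Cr.\tag{6}$$

*Proof:* Let $\tilde z=\langle\tilde\theta,\mathbf x\rangle$. Given any value of $\tilde z$ in $[-\frac14,\frac14]$, the mean of $|\tilde z-\langle\theta^*,\mathbf x\rangle|$ is at most $Cr$. For $|t|\le\frac14$ put
$$H(t)=\mathbb E\big[F_{\mathbf x}(t-\tilde z)\ \big|\ |\tilde z|\le\tfrac14\big].$$
Then $L^{-1}\le H'\le L$, and $H'$ is $\gamma$-Hölder with constant $L$.

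Let $\hat H$ be the empirical distribution function of the responses with $|\tilde z|\le\frac14$ in the first half of the sample. By (5) and the Dvoretzky–Kiefer–Wolfowitz inequality, $|\hat H-H|\le Cr$ on $[-\frac14,\frac14]$ with probability at least $1-C/n$. Condition on a first half for which this holds.

Let $\ell=r^{1/\alpha}$. For a grid point $u$, put $I^-=[u-\ell,u]$ and $I^+=[u,u+\ell]$. For an affine function $T$, define
$$Q_\pm(T)=\mathbb P\big(\hat H(y)\le T(\tilde z)\mid\tilde z\in I^\pm\big),$$
and let $\hat Q_\pm$ be its empirical version on the second half. We have $n\ell r^2\ge C_2\log n$. Chernoff's bound for the counts and the VC inequality for half-planes therefore give $\sup_T|\hat Q_\pm(T)-Q_\pm(T)|\le r$ at all grid points, with probability at least $1-C/n$.

The tangent $T_0$ of $H$ at $u$ is within $L\ell^\alpha=Lr$ of $H$ on $I^-\cup I^+$. Fix $M\ge0$ and take $r_0$ small in terms of $M$. If $T\ge T_0+Mr$ throughout $I^\pm$, then for $\tilde z\in I^\pm$,
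$$y\le\tilde z+(M/L-C)r\quad\Longrightarrow\quad\hat H(y)\le T(\tilde z).$$
By (3), this gives $Q_\pm(T)\ge\frac12+(M/L^2-C_3)r$, where $C_3$ does not depend on $M$. Symmetrically, $T\le T_0-Mr$ throughout $I^\pm$ implies $Q_\pm(T)\le\frac12-(M/L^2-C_3)r$.

Choose any affine $\hat T$ with $|\hat Q_\pm(\hat T)-\frac12|\le(C_3+1)r$ for both signs. The case $M=0$ shows that $T_0$ qualifies. The case $M=L^2(2C_3+3)$ shows that each of $I^-$ and $I^+$ contains a point where $|\hat T-T_0|\le Mr$. Since $u$ lies between these two points, $|\hat T(u)-H(u)|\le Mr$.

Finally, let $t^\pm(u)=\inf\{t:\hat H(t)\ge\hat T(u)\pm M'r\}$ for a large constant $M'$. The bounds on $H'$ and $\hat H-H$ give (6). ∎

### 3.4. Refinement with a Second-Order Kernel

**Lemma 4** *Given thresholds satisfying (6), every pair with $C_4r^\alpha\le b\le r$ has a reliable test on a fresh sample.*

*Proof:* Let $t_j^\pm$ be the thresholds of a grid point within $r$ of $z_j$. For an observation in $A_j\cup B_j$, put
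$$S=\mathbb 1\{y\le t_j^-\}-\tfrac12,\qquad W=\mathbb 1\{t_j^-<y\le t_j^+\}.$$
We use the kernel
$$q\big((\mathbf x,y),(\mathbf x',y')\big)=\sum_j\mathbb 1\{\mathbf x\in A_j,\ \mathbf x'\in B_j\}\,(WS'-SW').$$
Since $b\le r_0$, the variance $1-b^2$ of $z$ is at least $1/4$. Hence $\pi_j\asymp b$, and $\mathbb E[\rho^2\mid\text{cell}]$ is at most an absolute constant times $(\kappa b)^2$.

*Mean.* Write $e=t_j^--\langle\theta^*,\mathbf x\rangle$ and $\Delta_j=t_j^+-t_j^-\in[r,Cr]$. On either cell $|e|\le Cr+|\rho|$. By (4), conditionally on the cell,
$$\mathbb ES=\mathbb E[\lambda e]+O(r^\alpha),\qquad\mathbb EW=\Delta_j\mathbb E\lambda+O(r^\alpha),$$
and both are $O(r)$. Conditionally on $\mathbf x\in A_j$ and $\mathbf x'\in B_j$, it follows that
$$\mathbb E[WS'-SW']=\Delta_j\,\mathbb E\big[\lambda(\mathbf x)\lambda(\mathbf x')\langle\theta^*,\mathbf x-\mathbf x'\rangle\big]+O(r^{1+\alpha}).$$
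The threshold $t_j^-$ has cancelled from the leading term. Moreover,
$$\langle\theta^*,\mathbf x-\mathbf x'\rangle\ge(2-\kappa)b-|\rho|-|\rho'|.$$
For small $\kappa$ and large $C_4$, the conditional mean is therefore at least $crb$. Summing over $j$ gives $\mathbb Eq\ge crb\sum_j\pi_j^2\ge c'rb^2$.

*Variance.* The conditional mean of $q$ given either argument is at most $Cbr$ in absolute value. Since $|WS'-SW'|\le(W+W')/2$, we also have $\mathbb Eq^2\le Cbr$. Let $U$ be the average of $q$ over the ordered pairs in a group of $N$ observations. Using $r\ge b$,
$$\frac{\operatorname{Var}U}{(\mathbb EU)^2}\le C\,\frac{b^2r^2/N+br/N^2}{r^2b^4}\le C\left(\frac1{Nb^2}+\frac1{(Nb^2)^2}\right).$$
With $N=\lceil C'/b^2\rceil$, Chebyshev's inequality gives $\mathbb P(U>0)\ge3/4$. Exchanging the two candidates changes the sign of $U$. A majority vote over $\lfloor n/N\rfloor$ disjoint groups is thus reliable, by Hoeffding's inequality. ∎

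*Proof of Theorem 2:* Split the sample into five parts of size $\lfloor n/5\rfloor$. We may assume that $\bar w/\sqrt n$ and $1/n$ are below a small constant, since (2) is otherwise trivial. On the first part, Lemmas 1 and 2 give an estimate with error at most
$$r_1=C\big(\bar w/\sqrt n+(\log n/n)^{1/3}\big).$$

Suppose that $\tilde\theta$ has error at most $r$, with $r$ in the range of Lemma 3. Use one fresh part for Lemma 3. Use another for Lemmas 4 and 1, with $\mathcal K'=\{\theta\in\mathcal K:\|\theta-\tilde\theta\|_2\le r\}$. The new error is at most $C(r^\alpha+\bar w/\sqrt n)$.

Since $\alpha/3\ge\alpha/(2\alpha+1)$, one such round turns $r_1$ into
$$r_2=C\big(\bar w/\sqrt n+(\log n/n)^{\alpha/(2\alpha+1)}\big).$$
A second round gives (2). The failure probabilities sum to at most $3e^{-\bar w^2}+C/n$. ∎

## 4. Lemmas and Proof of Theorem 1

In this section constants are absolute and $n$ is large. Set
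$$k=\lceil\log n\rceil,\qquad\ell=n^{-1/(2\alpha+1)},\qquad h=\ell^\alpha/k,\qquad D=h^\alpha k^{-28},\qquad\omega=k^{-3}.$$
The hypothesis of Theorem 1 implies $\|\theta_0-\theta_1\|_2\le D/k$.

Write $z_i=\langle\theta_i,\mathbf x\rangle$ and $d=z_1-z_0$. Call $\mathbf x$ *typical* if $|z_0|\le k$ and $|d|\le D$. An atypical $\mathbf x$ has probability at most $4e^{-k^2/2}\le n^{-2}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

The transfer will pass through random levels $\eta_j$, drawn from disjoint sets under the two hypotheses. We will choose the noise so that, up to a negligible error, the density of an observation is the *same affine function* of the levels under both hypotheses. Matching the moments of the levels then completes the proof.

### 4.1. Random Transfers

For $c=(c_1,c_2)$ and $t\in[0,1]$, put $V_t(c)=(1-t)c_1+tc_2$. The first lemma ensures that the paths $t\mapsto V_t(c)$ cross only one pair at a time.

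**Lemma 5** *There are sets $\mathcal S,\mathcal S'\subset[0,1]$, each consisting of $k+2$ points at mutual distance at least $\omega$, with the following property. For every $t\in[\omega/8,1-\omega/8]$, at most one unordered pair of distinct points $c,c'\in\mathcal S\times\mathcal S'$ satisfies $|V_t(c)-V_t(c')|<\omega^4$. The points of such a pair differ in both coordinates.*

*Proof:* Draw all the points independently and uniformly. The separation fails with probability $O(k^2\omega)=o(1)$. Given separation, two points that share a coordinate have $|V_t(c)-V_t(c')|\ge\omega^2/8>\omega^4$.

Now take two different unordered pairs whose difference vectors $\Delta,\Delta'$ have no zero entry. If the pairs use the same two elements of $\mathcal S$ and the same two of $\mathcal S'$, then separation gives $|\det(\Delta,\Delta')|\ge2\omega^2$. Otherwise some element occurs exactly once. The determinant is affine in that element, and its slope is a difference of two elements of the other set. The probability that this slope has size at least $\omega$ while $|\det(\Delta,\Delta')|\le4\omega^4$ is at most $8\omega^3$.

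There are $O(k^8)$ choices of the two pairs, and $k^8\omega^3=o(1)$. Hence some separated configuration has $|\det(\Delta,\Delta')|>4\omega^4$ for all of them.

On the other hand, $t\det(\Delta,\Delta')=\Delta_1V_t(\Delta')-\Delta_1'V_t(\Delta)$, and there is a similar identity for $1-t$. If both pairs were $\omega^4$-close at the same $t$, these identities would give $|\det(\Delta,\Delta')|<4\omega^4$. ∎

On any $k+2$ points there is a nonzero signed measure that annihilates all polynomials of degree at most $k$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$ with disjoint supports and equal moments up to order $k$. Construct such a pair on $\mathcal S$ and another on $\mathcal S'$. Give the points in the support of $\nu_i$ the *label* $i$.

Under $\Pi_i$, draw $(\eta_j)_{j\in\mathbb Z}$ independently from $\nu_i$, using $\mathcal S$ for even $j$ and $\mathcal S'$ for odd $j$. With $\Lambda=4k\ell$ and $\psi_j(z)=(1+e^{-(z-j\Lambda)/\ell})^{-1}$, define
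$$\xi=\sum_j\eta_j(\psi_j-\psi_{j+1}),\qquad f(z)=z+h\xi(z).$$
Then $0\le\xi\le1$, $|\xi'|\le C/\ell$ and $|\xi''|\le C/\ell^2$. Consequently
$$\|f'-1\|_\gamma\le Ch/\ell^\alpha=C/k,\tag{7}$$
and $f$ is strictly increasing.

Fix a typical $\mathbf x$. Let $j$ be the integer with $z_0-j\Lambda\in[-\Lambda/2,\Lambda/2)$, and put $t_i=\psi_j(z_i)$. Let $\mathcal C$ be the set of possible values of $c=(\eta_{j-1},\eta_j)$ under either prior. Both coordinates of $c\in\mathcal C$ have the same label $i$, and we define
$$m_c=i\,d+hV_{t_i}(c).$$
Both $1-\psi_{j-1}(z_i)$ and $\psi_{j+1}(z_i)$ are at most $e^{1-2k}$. Under $\Pi_i$, the median that $y-z_0$ must have is therefore
$$m:=f(z_i)-z_0=m_c+O(n^{-2}).\tag{8}$$

### 4.2. A Ripple Common to Both Hypotheses

**Lemma 6** *For every typical $\mathbf x$ there are an affine function $M_{\mathbf x}:\mathbb R^2\to\mathbb R$ and a smooth function $R_{\mathbf x}$ supported in $[-2h,2h]$ such that*
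$$m_c-R_{\mathbf x}(m_c)=M_{\mathbf x}(c)\quad\text{for all }c\in\mathcal C,\qquad\sup_{[0,1]^2}|M_{\mathbf x}|\le2h,\qquad\|R'_{\mathbf x}\|_\gamma\le C/k.$$
*Both are measurable functions of $(z_0,z_1)$. They depend neither on the hypothesis nor on $\eta$.*

*Proof:* Let $e_c=m_c-hV_{t_0}(c)$. This vanishes for label $0$. Since $|t_1-t_0|\le D/\ell$ and $h\le\ell$, we always have $|e_c|\le2D$.

*Case 1: $\omega/8\le t_0\le1-\omega/8$.* By Lemma 5, which is symmetric in the two coordinates, $\mathcal C$ contains at most one *exceptional* pair whose values under $V_{t_0}$ differ by less than $\omega^4$.

If there is such a pair, let $B$ be the affine function of the first coordinate that equals $e_c$ at both of its members. Their first coordinates differ by at least $\omega$, so $|B|\le6D/\omega$ on $[0,1]^2$. If there is no such pair, let $B=0$. Put
$$M_{\mathbf x}=hV_{t_0}+B,\qquad R_{\mathbf x}(u)=\sum_c\big(e_c-B(c)\big)\,\chi\Big(\frac{u-m_c}{\beta}\Big),\qquad\beta=\frac{h\omega^4}4,$$
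where the sum omits the members of the exceptional pair.

Each $m_c$ in the sum is at distance at least $h\omega^4-4D\ge2\beta$ from every other $m_{c'}$, $c'\in\mathcal C$. Thus the bumps do not overlap, and $R_{\mathbf x}(m_c)=e_c-B(c)$ for all $c\in\mathcal C$. For the exceptional pair, both sides are zero. This is the required identity.

*Case 2: $t_0<\omega/8$.* The function $\log\psi_j$ is $\ell^{-1}$-Lipschitz, so $t_1\le\omega/4$ and $|1-t_0/t_1|\le2D/\ell$. For each possible first coordinate $a$ of label $1$, let $o_a=d+ha$. If $c\in\mathcal C$ has $c_1=a$, then
$$m_c-o_a=ht_1(c_2-a),\qquad e_c=d+(1-t_0/t_1)(m_c-o_a).$$
Put $M_{\mathbf x}=hV_{t_0}$, $\beta=h\omega/2$ and
$$R_{\mathbf x}(u)=\sum_a\big[d+(1-t_0/t_1)(u-o_a)\big]\,\chi\Big(\frac{u-o_a}\beta\Big).$$
These bumps do not overlap. If $c_1=a$, then $|m_c-o_a|\le\beta/2$. If $c_1\ne a$, whatever the label of $c$, then $|m_c-o_a|\ge\frac34h\omega-D\ge\beta$. Hence $R_{\mathbf x}(m_c)=e_c$ for all $c\in\mathcal C$, as required.

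*Case 3: $t_0>1-\omega/8$.* Exchange the two coordinates, replace $t_i$ by $1-t_i$, and argue as in Case 2. The function $\log(1-\psi_j)$ is also $\ell^{-1}$-Lipschitz.

In every case $h\omega^4/4\le\beta\le h/2$, and
$$|R'_{\mathbf x}|\le\frac{CD}{\omega\beta},\qquad|R''_{\mathbf x}|\le\frac{CD}{\omega\beta^2}.$$
Since $\alpha\le2$, it follows that
$$\|R'_{\mathbf x}\|_\gamma\le\frac{CD}{\omega\beta^{\alpha}}\le Ck^{-25+12\alpha}\le C/k.$$
The support condition and the bound on $M_{\mathbf x}$ follow from the construction. ∎

### 4.3. Comparing the Mixtures

We need the following standard consequence of moment matching.

**Lemma 7** *Let $p_u=p_0(1+ug)$, $u\in[0,1]$, be probability densities, and put $\sigma^2=\int g^2p_0$. Suppose that $n\sigma^2\le1$ and that the probability measures $\nu_0,\nu_1$ on $[0,1]$ have equal moments up to order $k$. Then*
$$\Big\|\int p_u^{\otimes n}\,d(\nu_0-\nu_1)(u)\Big\|_1^2\le(n\sigma^2)^{k+1}.$$

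*Proof:* Let $\mu=\nu_0-\nu_1$. Since $\int gp_0=0$, the Cauchy–Schwarz inequality bounds the left side by
$$\iint(1+uu'\sigma^2)^n\,d\mu(u)\,d\mu(u')=\sum_{r>k}\binom nr\sigma^{2r}\Big(\int u^r\,d\mu\Big)^2\le\sum_{r>k}\frac{(n\sigma^2)^r}{r!}\le(n\sigma^2)^{k+1}.\qquad∎$$

*Proof of Theorem 1:* We first define the noise under $\Pi_i$, given $\eta$. For atypical $\mathbf x$, let $\epsilon\sim N(0,1)$. For typical $\mathbf x$, take $m$ from (8), and give $y-z_0$ the distribution function
$$Q_{\mathbf x}(u)=\Phi(u)-\phi(0)R_{\mathbf x}(u)-a_{\mathbf x}\chi(u),\qquad a_{\mathbf x}=\Phi(m)-\tfrac12-\phi(0)R_{\mathbf x}(m).\tag{9}$$
Set $\epsilon=f^{-1}(y)-z_i$, so that (1) holds with $\theta^*=\theta_i$.

*The models are admissible.* We have $|m|\le2h$ and $|a_{\mathbf x}|\le Ch$. Thus $Q_{\mathbf x}-\Phi$ is supported in $[-1,1]$, and $\|Q'_{\mathbf x}-\phi\|_\gamma\le C/k$. In particular $Q_{\mathbf x}$ is a distribution function. Since $\chi(m)=1$, we have $Q_{\mathbf x}(m)=\frac12$ exactly.

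The noise distribution function is $F_{\mathbf x}=Q_{\mathbf x}\circ T$, where $T(e)=f(z_i+e)-z_0$. Hence $F_{\mathbf x}(0)=\frac12$. Moreover $|T(e)-e|\le2h$, and $\|T'-1\|_\gamma\le C/k$ by (7). The chain rule gives $\|F'_{\mathbf x}-\phi\|_\gamma\le C/k$. As $\phi(1)>1/5$, the noise belongs to $\mathcal N(\gamma,5)$. This proves part 1.

*Reduction to one affine family.* We have $\Phi(m)-\frac12=\phi(0)m+O(h^3)$. By (8) and Lemma 6,
$$a_{\mathbf x}=\phi(0)M_{\mathbf x}(\eta_{j-1},\eta_j)+O(h^3+n^{-2}).\tag{10}$$
Define an auxiliary law $\tilde p_\eta$ of one observation as follows. The vector $\mathbf x$ is standard normal. Given an atypical $\mathbf x$, the variable $y-z_0$ has density $\phi$. Given a typical $\mathbf x$, it has density
$$\phi(u)-\phi(0)R'_{\mathbf x}(u)-\phi(0)M_{\mathbf x}(\eta_{j-1},\eta_j)\chi'(u).\tag{11}$$
For every $\eta\in[0,1]^{\mathbb Z}$, (11) is a probability density bounded below by $\phi/2$. *The family $\tilde p_\eta$ is the same under both hypotheses.*

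By (9) and (10), replacing the true law by $\tilde p_\eta$ changes the law of the whole sample by at most
$$Cn(h^3+n^{-2})\le C/k$$
in total variation. Here we used $nh^3\le k^{-3}$, which follows from $3\alpha\ge2\alpha+1$.

*Changing one level at a time.* Since typical points have $|z_0|\le k$, the law $\tilde p_\eta$ involves at most $n$ of the levels. Change their priors from $\nu_0$ to $\nu_1$ one after another.

Consider the step for $\eta_j$, and condition on all other levels. By (11), $\tilde p_\eta=p_0(1+\eta_jg)$, where $p_0$ is the density at $\eta_j=0$. We have $|g|\le Ch$, and $g$ vanishes unless $z_0$ lies in a fixed interval of length $2\Lambda$. Thus
$$n\sigma^2\le Cnh^2\Lambda=\frac{4Cn\ell^{2\alpha+1}}k=\frac{4C}k\le e^{-4}.$$
By Lemma 7, this step costs at most $e^{-2k}\le n^{-2}$ in total variation. Summing over the steps and adding the two replacement errors gives $\mathrm{TV}(P_0,P_1)\le C/k$, which is part 2.

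Finally, an estimator with error below $\|\theta_0-\theta_1\|_2/2$ identifies the hypothesis. The two error probabilities of any test sum to at least $1-\mathrm{TV}(P_0,P_1)$, and the last assertion follows. ∎

## 5. Conclusion

For Gaussian measurements and noise in $\mathcal N(\gamma,L)$, an unknown transfer adds a dimension-free term of order $n^{-(1+\gamma)^2/(3+2\gamma)}$, up to logarithms, to the Gaussian width rate. The guarantee of Chen and Banerjee extends to this class, with a different estimator, when $\gamma>(\sqrt3-1)/2$. When $\gamma<(\sqrt3-1)/2$, no estimator attains it, even in two dimensions.

We have not determined the logarithmic factors, so exact root-$n$ estimation at $\gamma=\gamma_*$ remains open. Our estimator searches a net of $\mathcal K$ and needs $\gamma$, $L$ and $\bar w$ as inputs. The noise in our lower bound is not symmetric, and conditionally symmetric noise may allow a faster rate.
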